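# Multi-TTM with a Preprocessed Tensor: Optimal Communication at Small Rank from $(1+\varepsilon)$ Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative methods for the Tucker decomposition apply the Multiple Tensor-Times-Matrix (Multi-TTM) computation many times to one tensor. Consider a cubical tensor of fixed order $d\ge3$ and side $n$, factor matrices of size $n\times r$, and $P$ processors. The known communication lower bound, for atomic algorithms with one copy of the data, is $\Omega(rn/P^{1/d})$ words per processor. We show that a little coded redundancy removes the factor $r$. If $r\le\min\{P,n^d/P\}^{c\varepsilon}$, where $c>0$ depends only on $d$, then a one-time encoding into $(1+\varepsilon)n^d/P$ words per processor lets every later Multi-TTM run with $O(n/P^{1/d})$ words of communication per processor. We prove lower bounds for all exact algorithms whose messages are smooth functions. In this range the factor $r$ is unavoidable without redundancy, and for almost every tensor $\Omega(n/P^{1/d})$ words are needed even with arbitrary preprocessing and unlimited storage. For $r=\lceil P^\rho\rceil$ with $0<\rho<1/(d-1)$, $n\ge P^2$ and unlimited storage, we determine the communication exponent of Multi-TTM in all modes but one, in terms of the exponent of rectangular matrix multiplication. The algorithms are asymptotic and need very large $P$.

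## 1. Introduction

A Tucker decomposition approximates a tensor by a small core and one factor matrix per mode [19]. The core is obtained by multiplying the tensor by the transposed factor matrices, an operation called Multi-TTM. Higher-order orthogonal iteration (HOOI) [15] improves the factors using the same operation with one mode left out. The tensor stays fixed throughout, and only the factor matrices change. The same is true whenever a fixed multilinear operator is projected onto a sequence of subspaces.

Al Daas, Ballard, Grigori, Kumar and Rouse [2] proved communication lower bounds for parallel Multi-TTM and gave an algorithm attaining them up to a constant factor. For a cubical tensor of order $d$ and side $n$ on $P$ processors, put
$$b=n/P^{1/d},$$
the side of one processor's share. When the rank $r$ is small, their bound is $\Theta(rb)$, the cost of fetching a $b\times r$ block of each factor matrix. It assumes that each scalar product is formed atomically and that there is one copy of the data. Replicating the tensor does not help such algorithms, because the dominant term counts accesses to the factor matrices.

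A tensor that is used many times can be stored in any form we like. We ask what a Multi-TTM costs when neither this form nor the arithmetic is prescribed. For small ranks, the cost falls from $\Theta(rb)$ to $\Theta(b)$ when the storage grows by a fraction $\varepsilon$, and no further storage lowers it by more than a constant factor.

Throughout, $d\ge3$ is fixed and the tensor is cubical. The lower bounds apply to exact algorithms with smooth messages, as defined in Section 3.1. Our contributions are the following.

- **A coded algorithm** (Theorem 5.1). If $\min\{P^{1/d},b\}\ge r^{C/\varepsilon}$ for a constant $C=C(d)$, then $(1+\varepsilon)n^d/P$ stored words per processor suffice for $O(b)$ communication and $O(n^d/P)$ arithmetic per processor. One encoding serves the core computation and all $d$ HOOI kernels. When $r$ is a small enough power of $P$ and $b\ge r^C$, polynomially small redundancy already gives a polynomial saving.
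- **Matching lower bounds** (Theorems 4.2 and 4.4). In this range, every algorithm without redundancy needs $\Omega(rb)$ words. For almost every tensor, every algorithm needs $\Omega(b)$ words, whatever its preprocessing and storage.
- **The exponent for larger ranks** (Theorem 7.1). Let $r=\lceil P^\rho\rceil$ with $0<\rho<1/(d-1)$, let $n\ge P^2$, and let storage be unlimited. For almost every tensor, the HOOI kernel costs $nP^{-\tau+o(1)}$, where $\tau$ is the largest number with
$$\omega\big(\tau,(d-1)\tau,(d-1)\rho\big)\le1$$
and $\omega$ is the exponent of rectangular matrix multiplication. In particular, an algorithm with low communication yields a fast matrix multiplication algorithm.

These results describe the complexity of the problem, and we do not claim a practical method. The required $P$ is very large. The encoding costs $O(n^d/P)$ words per processor once, and Corollary 5.2 determines how many Multi-TTMs are needed to recover this cost.

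Section 2 discusses earlier work and Section 3 defines the model. Sections 4 and 5 give the lower bounds and the algorithm that settle the case of small ranks. Sections 6 and 7 treat larger ranks, and Section 8 lists what remains open.

## 2. Related Work

Communication lower bounds based on projections of an iteration space are known for matrix multiplication [3, 16], the matricized-tensor times Khatri–Rao product [8], Multi-TTM [2] and dense sketching [4]. Other bounds apply to a prescribed bilinear algorithm [6, 17, 26]. All of these fix the products to be computed. Existing parallel Multi-TTM algorithms [2, 7, 21] store the tensor uncoded.

Replication is known to reduce the communication of classical matrix multiplication, where $c$ copies save a factor $\sqrt c$ [25]. Assigning one product of a bilinear algorithm to each processor is a standard device in the congested clique [13] and in coded computing [28], and we use it too.

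The bilinear identity behind our code is not new. It is a power of Schönhage's identity [24], which Coppersmith [14] applied to rectangular products. Brockett and Dobkin [11] had earlier shown that very thin products need only $(1+o(1))n^2$ multiplications. Alman and Vassilevska Williams [5] (see also [18]) recently split the products of this power into two classes to compute selected entries of a thin matrix product. Our Lemma 3.4 is essentially their construction, with the large matrix as an input instead of the output. What we add is its use as a storage code for tensors, together with the lower bounds.

Theorem 4.2 uses Abelson's mixed-derivative argument [1]; see [9] for recent developments. Theorem 4.4 is related to the parameter counts of Motzkin and Belaga for polynomial evaluation with preconditioning [12, Chapter 5]. We know of no earlier communication bound for Multi-TTM that permits arbitrary algorithms and preprocessing.

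## 3. Notations and Preliminaries

We write $[m]=\{1,\dots,m\}$. Implicit constants depend only on $d$. The tensor $\mathcal X\in\mathbb R^{n\times\cdots\times n}$ is also viewed as a $d$-linear form. The factor matrices are $A^{(k)}\in\mathbb R^{n\times r}$, with $2\le r\le n$ and columns $a^{(k)}_j$.

**Definition 3.1.** The *full* and *partial* Multi-TTM compute, respectively,
$$\mathcal Y=\mathcal X\times_1A^{(1)\mathsf T}\cdots\times_dA^{(d)\mathsf T},\qquad \mathcal Z=\mathcal X\times_1A^{(1)\mathsf T}\cdots\times_{d-1}A^{(d-1)\mathsf T}.$$

Thus $\mathcal Y(j_1,\dots,j_d)=\mathcal X(a^{(1)}_{j_1},\dots,a^{(d)}_{j_d})$. The partial Multi-TTM is the HOOI kernel, and any mode may be the omitted one.

### 3.1. Parallel Computation Model

The $P$ processors have private memories and a fully connected network. A word is a real number.

**Definition 3.2.** In an *algorithm for $\mathcal X$*, each processor is given some entries of the factor matrices. Its *local variables* are these entries and the words it receives. The algorithm follows a finite schedule. In each step, one processor *produces* a word as a smooth function of its current local variables, and either sends it to one other processor or declares it an output entry. The outputs must be correct on some nonempty open set of factor matrices. The schedule and the functions may depend on $\mathcal X$ in any way.

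The *load* of a processor is its number of local variables plus the number of words it produces. The load $W$ of the algorithm is the maximum over the processors.

Local computation is free, and every processor may know all of $\mathcal X$. The definition covers programs using arithmetic operations, square roots and comparisons, since such a program follows one smooth computation path on some open set. Smoothness rules out packing several numbers into the digits of one word.

The load counts words sent and received, together with the factor and output entries that a processor owns. If these entries are evenly distributed, a processor owns $O(nr^{d-1}/P+1)$ of them. This is less than $b/10$ in the range of Theorem 5.1 and is of lower order in Theorem 7.1. In both cases, our bounds on load are therefore also bounds on communication.

**Definition 3.3.** An *algorithm with redundancy $\varepsilon\ge0$* has one schedule that is correct on a nonempty open set of tensors and factor matrices. Processor $p$ stores $\sigma_p(\mathcal X)\in\mathbb R^{M_p}$, where $\sigma_p$ is smooth and $\sum_pM_p\le(1+\varepsilon)n^d$. The words it produces are smooth functions of $\sigma_p(\mathcal X)$ and its local variables.

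Any distribution of one copy of the entries has redundancy $0$.

### 3.2. Existing Results

A *$(T,T',r)$-scheme of length $R$ and multiplicity $\kappa$* consists of linear forms $\ell_\mu$ on $\mathbb R^{T\times T'}$, $\varphi_{\mu\nu}$ on $\mathbb R^{T\times r}$ and $\psi_{\mu\nu}$ on $\mathbb R^{T'\times r}$ such that
$$\sum_{i,i',j}x_{ii'}\,a_{ij}\,z_{i'j}=\sum_{\mu=1}^R\ell_\mu(x)\sum_{\nu=1}^\kappa\varphi_{\mu\nu}(a)\,\psi_{\mu\nu}(z).\tag{3.1}$$
It is *systematic* if $TT'$ designated forms $\ell_\mu$ are the entries of $x$. We write $\ell_\mu(i,i')$ for the coefficients of $\ell_\mu$, and likewise for the other forms.

**Lemma 3.4** (after [5, 14, 24])**.** *Let $h\ge1$ and $0\le q\le h$ be integers, and let $0<\lambda\le1/2$. Put $N=h+\lceil9h/\lambda\rceil$ and $T=\binom Nh3^{N-h}$. For every $r\le4^h$ there is a systematic $(T,T,r)$-scheme with*
$$R\le(1+2\lambda^{q+1})T^2,\qquad \kappa=\sum_{j=0}^q\binom hj9^j.$$

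Appendix A proves the lemma in this form.

We also use standard facts about matrix multiplication over $\mathbb R$ [12, 20]. Let $\langle x,y,z\rangle$ be the tensor of the product of an $x\times y$ matrix by a $y\times z$ matrix. Its rank is at least $\max\{xy,yz,xz\}$, and tensor products multiply the three dimensions. We write $\le$ for restriction and $P\odot\mathcal C$ for the direct sum of $P$ copies of $\mathcal C$. The asymptotic rank is $\widetilde{\operatorname{rk}}\,\mathcal T=\lim_k(\operatorname{rk}\mathcal T^{\otimes k})^{1/k}$.

The exponent $\omega(x,y,z)$ is defined by
$$\operatorname{rk}\langle\lceil m^x\rceil,\lceil m^y\rceil,\lceil m^z\rceil\rangle=m^{\omega(x,y,z)+o(1)}.$$
It is symmetric, continuous, nondecreasing, homogeneous and subadditive, and
$$\log\widetilde{\operatorname{rk}}\langle x,y,z\rangle=\omega(\log x,\log y,\log z).$$
The dual exponent $\alpha$ is the largest $z$ with $\omega(1,1,z)=2$. It satisfies $\alpha>0.321$ [27], and a recent preprint gives $\alpha>0.465$ [22].

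## 4. Lower Bounds for Multi-TTM with a Stored Tensor

### 4.1. Limited Redundancy

When redundancy is small, a few processors hold information about $\mathcal X$ that no other processor has. The next lemma shows that each column of the factor matrices probes much of it.

**Lemma 4.1.** *Let $L$ be a linear space of polynomials of degree at most $d$ on $\mathbb R^m$. Every nonempty open set contains a point $a$ at which the map $\xi\mapsto\nabla\xi(a)$ on $L$ has rank at least $(\dim L)^{1/d}-1$.*

*Proof.* Let $F$ be the polynomial map whose components are a basis of $L$. Choose $a$ where the Jacobian of $F$ has its largest rank $u$ on the open set. The rank is constant near $a$. Let $H$ be a $u$-dimensional affine space through $a$, complementary to the kernel of the Jacobian. By the constant rank theorem, $F(H)$ contains the image of a neighborhood of $a$. A member of $L$ that vanishes on $H$ therefore vanishes near $a$, and so is zero. Hence $\dim L\le\binom{u+d}d\le(u+1)^d$. ∎

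**Theorem 4.2.** *Let $b\ge4$ and $0\le\varepsilon<1/2$. Every algorithm with redundancy $\varepsilon$ for the full or partial Multi-TTM has load*
$$W\ge\frac{\min\{rb,\,b^d\}}{4\,(1+2\varepsilon P)^{1-1/d}}.$$

*Proof.* Let $J$ consist of the $s=\lfloor2\varepsilon P\rfloor+1\le P$ processors that store the most. The others store at most
$$(1-s/P)(1+\varepsilon)n^d\le n^d-sb^d/2$$
words. Fix a tensor $\mathcal X_0$ in the domain of the algorithm. Let $L$ be the space of directions $\xi$ along which all these words have zero derivative at $\mathcal X_0$. Then $\dim L\ge sb^d/2$.

Write $a_j=(a_j^{(1)},\dots,a_j^{(d)})\in\mathbb R^{dn}$ and consider
$$f=\sum_{j=1}^r\mathcal X(a_j)=\sum_j\mathcal Y(j,\dots,j)=\sum_j\big\langle\mathcal Z(j,\dots,j,:),\,a^{(d)}_j\big\rangle.$$
In either problem, $f$ is a smooth function of the outputs and $A^{(d)}$. For $\xi\in L$ and a direction $\zeta=(\zeta_1,\dots,\zeta_r)$ of the factor matrices, define the bilinear form
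$$B(\xi,\zeta)=\partial_\xi\partial_\zeta f=\sum_j\nabla\xi(a_j)\cdot\zeta_j.$$

We first show that $\operatorname{rank}B\le sW$. Require $\partial_\xi w=0$ for every word $w$ produced in $J$, and $\partial_\zeta v=0$ for every local variable $v$ of a processor in $J$. These are at most $sW$ linear conditions on $\xi$ and $\zeta$ in total. We claim that they imply $\partial_\xi w=\partial_\xi\partial_\zeta w=0$ for every word $w$. This holds for the factor entries, and we use induction along the schedule.

- If $w$ is produced outside $J$, each of its arguments, stored words included, has $\partial_\xi=\partial_\xi\partial_\zeta=0$. The chain rule gives the claim.
- If $w$ is produced in $J$, then $\partial_\xi w=0$ by assumption. Each argument has $\partial_\zeta=\partial_\xi\partial_\zeta=0$, so $\partial_\xi\partial_\zeta w=0$.

The conditions thus imply $B(\xi,\zeta)=0$, so $\operatorname{rank}B\le sW$.

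Next choose $a_1,\dots,a_r$ in turn, within a product of open sets on which the algorithm is correct. Put $L_0=L$, choose $a_j$ by applying Lemma 4.1 to $L_{j-1}$, and let $L_j=\{\xi\in L_{j-1}:\nabla\xi(a_j)=0\}$. Then $\operatorname{rank}B=\dim L-\dim L_r$.

If $\dim L_r<sb^d/4$, this rank is at least $sb^d/4$. Otherwise each step lowers the dimension by at least $(sb^d/4)^{1/d}-1\ge s^{1/d}b/4$. In both cases $sW\ge s^{1/d}\min\{rb,b^d\}/4$. ∎

### 4.2. Arbitrary Preprocessing

If every processor may know $\mathcal X$, the preceding argument gives nothing. We instead differentiate the algorithm itself with respect to the tensor. This is possible even though Definition 3.2 allows the dependence on $\mathcal X$ to be discontinuous.

Let $e\in\{d-1,d\}$ be the number of factor matrices, and let $A=(A^{(1)},\dots,A^{(e)})$. Write $F_{\mathcal X}(A)$ for the required output. For a polynomial in $A$, let $\operatorname{ml}$ denote its part of degree exactly one in each $A^{(k)}$.

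**Lemma 4.3.** *Suppose the set of tensors that have an algorithm of load at most $W$ is not a null set. Then for each processor $p$ there are*

- *a polynomial map $v_p(A)\in\mathbb R^W$ with $v_p(0)=0$,*
- *a polynomial matrix $S_p(A)$ with $W$ columns and one row per output entry, and*
- *for each $j\in[e]$, a homogeneous polynomial map $c_{p,j}^{\,\xi}:\mathbb R^W\to\mathbb R^W$ of degree $j$ that depends linearly on a tensor $\xi$,*

*such that for every tensor $\xi$,*
$$F_\xi(A)=\operatorname{ml}\Big(\sum_{p=1}^PS_p(A)\sum_{j=1}^ec_{p,j}^{\,\xi}\big(v_p(A)\big)\Big).\tag{4.1}$$

*Proof.* Take an algorithm for $\mathcal X$ and a point $A_0$ of its open set. Replace each variable by its displacement from its value at $A_0$, and each function by its Taylor polynomial of degree $e$. These polynomials have no constant terms, and the output displacements are unchanged through degree $e$. Their multilinear part is $\operatorname{ml}F_{\mathcal X}(A_0+A)=F_{\mathcal X}(A)$.

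For a fixed schedule, let $\theta$ list the coefficients of these polynomials. Let $\Psi(\theta)$ be the multilinear part of the resulting outputs; it is polynomial in $\theta$. There are finitely many schedules of load at most $W$. For one of them, the real algebraic set
$$\{(\mathcal X,\theta):\Psi(\theta)=F_{\mathcal X}\}$$
has a projection to the space of tensors that is not null.

This set is a finite union of smooth manifolds [10]. By Sard's theorem, the projection of one of them has a surjective differential at some point $(\mathcal X_0,\theta_0)$. A right inverse of the differential gives a linear map $\xi\mapsto\dot\theta(\xi)$ with $D\Psi(\theta_0)\dot\theta(\xi)=F_\xi$.

Run the polynomial algorithm with coefficients $\theta_0$. Let $v_p(A)$ list the local variables of $p$. Let $S_p(A)$ be the Jacobian of the outputs with respect to additive perturbations of the words that $p$ produces. Let $c^{\,\xi}_{p,j}$ be the degree-$j$ part of the change that $\dot\theta(\xi)$ makes to the functions of $p$. Pad all of these with zeros to size $W$. The chain rule gives (4.1). ∎

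Let $U_{p,k}A^{(k)}\in\mathbb R^W$ be the contribution of $A^{(k)}$ to the linear part of $v_p$. Since $v_p(0)=0$, the terms of (4.1) with $j=e$ contribute
$$\sum_pS_p(0)\,\Gamma_p(\xi)\big(U_{p,1}A^{(1)}\otimes\cdots\otimes U_{p,e}A^{(e)}\big),\tag{4.2}$$
where $\Gamma_p(\xi)$ is a $W\times W^e$ matrix that is linear in $\xi$.

Each $c^{\,\xi}_{p,j}$ has at most $W^{j+1}$ coefficients. The space
$$L^{(i)}=\{\xi:\ c^{\,\xi}_{p,j}=0\text{ for all }p\text{ and all }j\le i\}$$
therefore satisfies
$$\operatorname{codim}L^{(i)}\le iPW^{i+1}.\tag{4.3}$$

**Theorem 4.4.** *For almost every $\mathcal X$, every algorithm for the full or partial Multi-TTM has load*
$$W\ge b/d^{1/d}\ge2b/3.$$
*If $n\ge r^{d-1}$, then for almost every $\mathcal X$ the full Multi-TTM also requires*
$$W\ge nr/(2d^2P)^{1/(d-1)}.$$

*Proof.* Let $W$ satisfy the hypothesis of Lemma 4.3. For the partial Multi-TTM, $\xi\in L^{(d-1)}$ implies $F_\xi=0$ and hence $\xi=0$. So $n^d\le(d-1)PW^d$.

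Consider the full Multi-TTM. Different output entries involve disjoint sets of monomials. For any space $L$ of tensors, the entries of the $F_\xi$ with $\xi\in L$ therefore span a space of forms of dimension $r^d\dim L$. For $L=L^{(d-1)}$, (4.2) places these forms in a fixed space of dimension at most $PW^d$. Together with (4.3), this gives $n^d\le dPW^d$ and proves the first bound.

For the second bound we may assume $W\le nr$. We may also assume $\dim L^{(d-2)}\ge n^d/2$, since otherwise (4.3) gives $2dPW^{d-1}\ge n^d\ge(nr)^{d-1}$. For $\xi\in L^{(d-2)}$, the contribution of processor $p$ to an entry of (4.1) is a linear combination of three kinds of products.

1. One coordinate of each $U_{p,k}A^{(k)}$. There are $W^d$ such products, arising from $j=d$.
2. One entry of some $A^{(l)}$, times one coordinate of each $U_{p,k}A^{(k)}$ with $k\ne l$. There are $dnrW^{d-1}$ of these, arising from $j=d-1$ and the linear part of $S_p$.
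3. One coordinate of the part of $v_p$ bilinear in two of the matrices, times one coordinate of each remaining $U_{p,k}A^{(k)}$. There are $\binom d2W^{d-1}$ of these, arising from $j=d-1$ and $S_p(0)$.

None of these products depends on $\xi$. Hence $r^dn^d/2\le d^2P\,nr\,W^{d-1}$, which is the second bound. ∎

## 5. Parallel Algorithm for Multi-TTM with a Stored Tensor

Take a systematic $(T,T,r)$-scheme of length $R$ and multiplicity $\kappa$, with $r\le T$. We apply it once for each of the $D=\binom d2$ pairs of modes, and put $Q=R^D$. We use $g^dQ\le P$ processors, labelled $(\gamma,\mu)$ with $\gamma\in[g]^d$ and $\mu=(\mu_{kl})_{k<l}\in[R]^D$. The $Q$ processors with the same $\gamma$ form a *group*.

Pad the tensor and the factor matrices with zeros to side $gT^{d-1}m$, where $m=\lceil n/(gT^{d-1})\rceil$. Write an index in mode $k$ as $(\gamma_k,I_k,s_k)$. Here $\gamma_k\in[g]$, the *offset* $s_k$ lies in $[m]$, and $I_k=(i_{kl})_{l\ne k}\in[T]^{d-1}$ has one digit for each other mode.

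Fixing $\gamma$ and all the digits $I$ gives an $m\times\cdots\times m$ block $\mathcal X_{\gamma,I}$. Processor $(\gamma,\mu)$ stores the single block
$$\widehat{\mathcal X}_{\gamma,\mu}=\sum_I\Big(\prod_{k<l}\ell_{\mu_{kl}}(i_{kl},i_{lk})\Big)\mathcal X_{\gamma,I}.\tag{5.1}$$
The original blocks are among the stored ones because the scheme is systematic.

We describe the computation that omits mode $d$. The same stored blocks serve any other omitted mode, since $a$ and $z$ can exchange roles in (3.1).

Call $\mu$ *active* if $\ell_{\mu_{kl}}$ is a designated entry of $x$ whenever $k<l<d$. An active $\mu$ determines all digits $i_{kl}$ with $k,l<d$, so only $i_{kd}$ remains free in $I_k$. For active $\mu$, $k<d$ and $\nu_k\in[\kappa]$, define the vector $\hat a^{(k)}_{\gamma,\mu,\nu_k}\in\mathbb R^m$ by
$$\hat a^{(k)}_{\gamma,\mu,\nu_k}(s)=\sum_{i_{kd},\,j}\varphi_{\mu_{kd}\nu_k}(i_{kd},j)\,A^{(k)}\big((\gamma_k,I_k,s),j\big).\tag{5.2}$$
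For $\nu=(\nu_1,\dots,\nu_{d-1})$, let
$$y_{\gamma,\mu,\nu}=\widehat{\mathcal X}_{\gamma,\mu}\big(\hat a^{(1)}_{\gamma,\mu,\nu_1},\dots,\hat a^{(d-1)}_{\gamma,\mu,\nu_{d-1}},\,\cdot\,\big)\in\mathbb R^m.\tag{5.3}$$
Then
$$\mathcal Z\big(j_1,\dots,j_{d-1},(\gamma_d,I_d,s)\big)=\sum_{\gamma_1,\dots,\gamma_{d-1}}\ \sum_{\mu\text{ active}}\ \sum_\nu\ y_{\gamma,\mu,\nu}(s)\prod_{k<d}\psi_{\mu_{kd}\nu_k}(i_{dk},j_k).\tag{5.4}$$

To verify (5.4), substitute (5.1)–(5.3). For $k<l<d$, the sum over the active values of $\mu_{kl}$ is the sum over the digits $(i_{kl},i_{lk})$. For each $k<d$, the sum over $(\mu_{kd},\nu_k)$ separates from the others. By (3.1), it has the form
$$\sum_{\mu,\nu}\ell_\mu(i,i')\,\varphi_{\mu\nu}(\bar\imath,\bar\jmath)\,\psi_{\mu\nu}(\bar\imath',j)=\delta_{i\bar\imath}\,\delta_{i'\bar\imath'}\,\delta_{j\bar\jmath}.$$
These three factors match the digit $i_{kd}$ of $\mathcal X$ with that of $A^{(k)}$, the digit $i_{dk}$ of $\mathcal X$ with that of $\mathcal Z$, and the column of $A^{(k)}$ with $j_k$. What remains is the definition of $\mathcal Z$.

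Within each group, we divide the $m$ offsets evenly among the $Q$ processors, in the same way for every group. A processor *manages* the offsets assigned to it. The factor matrices and the output may have any even distribution over the $P$ processors.

> **Algorithm 5.1: Parallel coded Multi-TTM, on processor $(\gamma,\mu)$**
>
> 1. For each managed offset $s$ and each factor matrix $A^{(k)}$, obtain the rows $(\gamma_k,I_k,s)$ for all $I_k$.
> 2. For the managed offsets, compute the entries (5.2) and send them to the active processors of the group.
> 3. If $\mu$ is active, compute the vectors (5.3).
> 4. Send entry $s$ of each of these vectors to the manager of $s$ in the group.
> 5. For the managed offsets, compute the contribution of group $\gamma$ to (5.4).
> 6. For the partial Multi-TTM, sum the contributions over $\gamma_1,\dots,\gamma_{d-1}$. For the full Multi-TTM, multiply them by the rows of $A^{(d)}$ from Line 1 and sum the results over all processors. Deliver the sums to their owners.

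### 5.1. Cost Analysis

Assume $m\ge Q$, so that a processor manages at most $2m/Q$ offsets. Since $R\ge T^2$ and $r\le T$,
$$(Tr)^{d-1}\le Q,\qquad r^d\le Q\le m,\qquad nr^{d-1}/P\le m.\tag{5.5}$$

In Line 1, a processor needs at most $T^{d-1}r\cdot2m/Q\le2m$ entries of each matrix. The owner of an entry sends it once, and the processors that need it pass it along a list. This contributes $O(m)$ to the load.

In Line 2, each processor sends and receives $O(\kappa m)$ words. In Line 4, it sends and receives $O(\kappa^{d-1}m)$ words.

Line 5 leaves at most $(Tr)^{d-1}\cdot2m/Q\le2m$ values on each processor. Each sum in Line 6 is accumulated along a list, contributing $O(m+r^d)=O(m)$. The total load is therefore
$$O(\kappa^{d-1}m).\tag{5.6}$$

When $\kappa=1$, Line 3 takes $O(m^d)$ arithmetic operations, and the other lines take $O(mQ)=O(m^2)$.

The encoding (5.1) acts separately on each tuple $(s_1,\dots,s_d)$ of offsets. Divide these tuples evenly within each group. For each of its tuples, a processor collects at most $Q$ entries and sends $Q$ results. The one-time communication cost, starting from an even distribution of $\mathcal X$, is thus $O(m^d)$.

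### 5.2. Selection of the Scheme and the Grid

**Theorem 5.1.** *There is a constant $C=C(d)$ with the following properties.*

*(a) Let $0<\varepsilon\le1$ and $\min\{P^{1/d},b\}\ge r^{C/\varepsilon}$. There is a linear encoding with at most $(1+\varepsilon)n^d/P$ words per processor under which the full Multi-TTM and all $d$ partial Multi-TTMs have load $O(b)$ and take $O(n^d/P)$ operations per processor. For almost every tensor, this load is optimal up to a constant factor among all algorithms of Definition 3.2. With redundancy $0$, the load is at least $rb/4$.*

*(b) For every $\eta>0$ there is $\vartheta=\vartheta(d,\eta)>0$ such that, if $\min\{P^{1/d},b\}\ge r^C$, then $(1+Cr^{-\vartheta})n^d/P$ words per processor suffice for load $O(r^\eta b)$ in all these computations.*

*Proof.* Apply Lemma 3.4 with $h=\lceil\log_4r\rceil\le\log_2r$, leaving $\lambda$ and $q$ free for now. Since $N\le10h/\lambda$,
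$$\max\{r,\lambda^{-(q+1)}\}\le3^{9h/\lambda}\le T\le6^N\le r^{26/\lambda}.$$
Also $T^{2D}\le Q\le T^{3D}$. Suppose that $\min\{P^{1/d},b\}\ge r^{40d^2/\lambda}$. The right side is at least $T^{3D}$.

Choose $g=\lfloor(P/Q)^{1/d}\rfloor$. Then $g\ge T$ and
$$m\ge n/(gT^{d-1})\ge b\ge Q\ge T.$$
Rounding $g$ and rounding $m$ each cost a factor of at most $1+1/T$. Hence
$$m^d\le(1+1/T)^{2d}(R/T^2)^D\,b^d\le(1+2\lambda^{q+1})^{2d+D}\,b^d\le(1+C_1\lambda^{q+1})\,b^d$$
for a constant $C_1=C_1(d)\ge2$. By (5.6), the load is $O(\kappa^{d-1}b)$.

For (a), take $q=0$ and $\lambda=\varepsilon/C_1$, so that $\kappa=1$. The two lower bounds are Theorems 4.4 and 4.2.

For (b), take $\lambda=1/4$ and $q=\lfloor\vartheta h\rfloor$ with $0<\vartheta<1$. Then $\lambda^{q+1}\le r^{-\vartheta}$, and
$$\kappa\le\vartheta^{-\vartheta h}\sum_{j=0}^h\binom hj(9\vartheta)^j=\big(\vartheta^{-\vartheta}(1+9\vartheta)\big)^h.$$
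The base tends to $1$ as $\vartheta\to0$. For small enough $\vartheta$ we obtain $\kappa^{d-1}\le2^{\eta h}\le r^\eta$. ∎

For example, let $n^d\ge P^2$ and $r=\lceil P^\rho\rceil$ for a small fixed $\rho>0$. Part (b) with $\eta=1/2$ has redundancy $P^{-\Omega(1)}$, yet it beats every algorithm without redundancy by a factor $P^{\Omega(1)}$. By Theorem 4.2, redundancy $O(1/P)$ gives no such gain.

We can also charge for the preprocessing. Suppose the processors start with one copy of $\mathcal X$, distributed as the algorithm chooses. They perform $K$ full Multi-TTMs, and each finishes before the next factor matrices are given. The *total cost* is the sum of the loads of the $K$ phases, with any initial encoding included in the first.

**Corollary 5.2.** *If $\min\{P^{1/d},b\}\ge r^C$, the least total cost over all smooth algorithms is*
$$\Theta\big(\min\{Krb,\ b^d+Kb\}\big).$$

*Proof.* The algorithm of [2] costs $O(rb+r^d)=O(rb)$ per phase. Theorem 5.1(a) with $\varepsilon=1$, including the encoding, gives $O(b^d+Kb)$.

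For the lower bound, apply the proof of Theorem 4.2 with $\varepsilon=0$ to the whole execution, summing $f$ over all $Kr$ columns. This gives $\min\{Krb,b^d\}/4$. Next, freeze the factor matrices of the phases preceding a given phase. Everything retained from them is then a function of $\mathcal X$ alone, so Theorem 4.4 applies to the given phase. This gives $2Kb/3$. The average of the two bounds has the stated order. ∎

Preprocessing thus saves more than a constant factor only when $K$ is much larger than $b^{d-1}/r$.

## 6. Lower Bounds for Larger Ranks

We now show that any algorithm for the partial Multi-TTM yields an algorithm for rectangular matrix multiplication. Formula (4.2) gives one for tensors in a large subspace. The following lemma removes the restriction to a subspace. Its proof uses generalized Wronskians, as in [23].

**Lemma 6.1.** *Let $L\subseteq\mathbb R^{u\times v}$ be a subspace of codimension at most $uv/4$. There are matrices $G$ and $H$ such that $\xi\mapsto G\xi H$ maps $L$ onto $\mathbb R^{\lceil u/2\rceil\times\lceil v/2\rceil}$.*

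*Proof.* Identify $u\times v$ matrices with polynomials of degree less than $u$ in $x$ and less than $v$ in $y$. Let $w=(w_1,\dots,w_c)$ be a basis of $L^\perp$, where $c\le uv/4$. By Taylor's formula, the derivatives $\partial^\beta w$, $\beta\in\mathbb N^2$, span $\mathbb R^c$ at every point. They therefore span $\mathbb R(x,y)^c$ over $\mathbb R(x,y)$.

Order $\mathbb N^2$ by total degree and then lexicographically. Let $\Lambda$ be the set of $\beta$ for which $\partial^\beta w$ is not in the $\mathbb R(x,y)$-span of the earlier derivatives. Then $|\Lambda|=c$. Differentiating a linear dependence shows that the complement of $\Lambda$ is closed under increasing either coordinate.

Put $u'=\lfloor u/2\rfloor$ and $v'=\lfloor v/2\rfloor$. Since $c<(u'+1)(v'+1)$, every $\beta\in\Lambda$ has $\beta_1<u'$ or $\beta_2<v'$.

Choose a point $(x_0,y_0)$ at which $\det(\partial^\beta w)_{\beta\in\Lambda}\ne0$. For any multiple of $(x-x_0)^{u'}(y-y_0)^{v'}$, all derivatives indexed by $\Lambda$ vanish at this point. So $L^\perp$ contains no nonzero such multiple.

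Let the rows of $G$ be a basis of the multiples of $(x-x_0)^{u'}$ of degree less than $u$. Let the columns of $H$ be a basis of the multiples of $(y-y_0)^{v'}$ of degree less than $v$. Then $G^{\mathsf T}MH^{\mathsf T}\in L^\perp$ only when $M=0$, which is equivalent to the claimed surjectivity. ∎

**Theorem 6.2.** *Let $n\ge P$ and $1\le W\le n/2$. Suppose the partial Multi-TTM has an algorithm of load at most $W$ for a set of tensors that is not null. Then, with $t=\lfloor n/(2W)\rfloor$,*
$$\widetilde{\operatorname{rk}}\,\langle t,\,t^{d-1},\,r^{d-1}\rangle\le P.$$

*Proof.* Put $e=d-1$, and view tensors as $n\times n^e$ matrices with rows indexed by mode $d$. Apply Lemma 4.3 and take $L=L^{(d-2)}$. By (4.3),
$$\operatorname{codim}L\le(d-2)P(n/2)^{d-1}\le n^d/4.$$

For $\xi\in L$, the matrix product $\xi\,(A^{(1)}\otimes\cdots\otimes A^{(e)})$ equals (4.2). Both expressions are multilinear in the factor matrices. The identity therefore extends linearly from Kronecker products to all $B\in\mathbb R^{n^e\times r^e}$:
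$$\xi B=\sum_{p=1}^PS_p\big(\Gamma_p(\xi)\,U_p(B)\big).$$
Here $U_p:\mathbb R^{n^e\times r^e}\to\mathbb R^{W^e}$ and $S_p:\mathbb R^W\to\mathbb R^{n\times r^e}$ are fixed linear maps.

Take $G$ and $H$ from Lemma 6.1, and a linear map $M\mapsto\xi(M)\in L$ with $G\xi(M)H=M$. For every $M$ and every $B'\in\mathbb R^{\lceil n^e/2\rceil\times r^e}$,
$$MB'=\sum_pG\,S_p\big(\Gamma_p(\xi(M))\,U_p(HB')\big).$$
The right side uses $P$ matrix-vector products of size $W\times W^e$, so
$$\langle\lceil n/2\rceil,\lceil n^e/2\rceil,r^e\rangle\le P\odot\langle W,W^e,1\rangle.$$

Let $\mathcal T=\langle t,t^e,r^e\rangle$ and $\mathcal C=\langle W,W^e,1\rangle$. Since $tW\le n/2$, we have $\mathcal T\otimes\mathcal C\le P\odot\mathcal C$. Induction gives $\mathcal T^{\otimes k}\otimes\mathcal C\le P^k\odot\mathcal C$, and hence $\operatorname{rk}\mathcal T^{\otimes k}\le P^kW^d$. Take $k$th roots and let $k\to\infty$. ∎

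## 7. Parallel Algorithm for Larger Ranks

For $0<\rho<1/(d-1)$, define
$$\tau_d(\rho)=\max\big\{\tau\ge0:\ \omega\big(\tau,(d-1)\tau,(d-1)\rho\big)\le1\big\}.$$
The bounds $\max\{x+y,y+z\}\le\omega(x,y,z)\le x+y+z$ give
$$\frac{1-(d-1)\rho}d\le\tau_d(\rho)\le\min\Big\{\frac1d,\ \frac1{d-1}-\rho\Big\}.\tag{7.1}$$
The left side exceeds $1/d-\rho$, which is the exponent corresponding to the cost $rb$.

**Theorem 7.1.** *Fix $0<\rho<1/(d-1)$. Let $P\to\infty$ with $r=\lceil P^\rho\rceil$ and $n\ge P^2$. With unlimited storage, for almost every $\mathcal X$, the least load of the partial Multi-TTM is*
$$n\,P^{-\tau_d(\rho)+o(1)}.$$
*The upper bound holds for every $\mathcal X$, uses a linear encoding, and also holds for the full Multi-TTM.*

*Proof.* Write $e=d-1$ and $\tau=\tau_d(\rho)$, and fix $\delta>0$. Suppose that $P$ is large and that load at most $nP^{-\tau-\delta}$ is possible on a set that is not null. Theorem 6.2 applies with $t\ge P^{\tau+\delta/2}$. Taking logarithms to base $P$ gives
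$$\omega\big(\tau+\delta/2,\ e(\tau+\delta/2),\ e\rho\big)\le1,$$
contrary to the definition of $\tau$.

For the upper bound, let $u=\lfloor P^{\tau/e}\rfloor$ and $t=u^e$. A rank decomposition of $\langle u,t,r\rangle$ is a $(t,u,r)$-scheme of multiplicity $1$ and length
$$R\le P^{\omega(\tau/e,\,\tau,\,\rho)+o(1)}\le P^{1/e+o(1)}.$$

Run Algorithm 5.1 with $g=1$, encoding only the pairs $\{k,d\}$. Each mode $k<d$ now has the single digit $i_{kd}\in[t]$, and mode $d$ has the $e$ digits $i_{dk}\in[u]$. Every mode is thus cut into $t$ pieces of length $m=\lceil n/t\rceil$. There are $Q=R^e\le P^{1+o(1)}$ virtual processors. All of them are active, so the scheme need not be systematic, and (5.4) holds by the same verification.

Since $R\ge ur$, we have $Q\ge tr^e\ge tr$. Since $t\le P^{1/d}$, we have $m\ge P^{5/3}\ge\max\{Q,r^d\}$ for large $P$. These inequalities replace (5.5), and the analysis of Section 5.1 gives load $O(m)$ on each virtual processor. Assigning at most $\lceil Q/P\rceil=P^{o(1)}$ virtual processors to each real one gives load $nP^{-\tau+o(1)}$. ∎

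For instance, at $\rho=1/(d(d-1))$ the HOOI kernel has load $bP^{o(1)}$ for almost every tensor if and only if $\omega(1,1,d-1)=d$.

**Corollary 7.2.** *In the setting of Theorem 7.1, the following hold for almost every tensor.*

*(a) If $\rho\le\alpha/(d(d-1))$, both the full and the partial Multi-TTM have least load $bP^{o(1)}$. It is attained with $P^{o(1)}n^d/P$ stored words per processor.*

*(b) If $\omega(1,1,1)=2$, both have least load $\max\{b,\ nr/P^{1/(d-1)}\}\,P^{o(1)}$ for every $0<\rho<1/(d-1)$.*

*Proof.* Subadditivity gives $\omega(1,d-1,\alpha)\le\omega(1,1,\alpha)+d-2=d$. So $\tau_d(\rho)=1/d$ in (a), and each processor stores $P^{o(1)}$ blocks of size $m^d=O(b^d)$. In (b), subadditivity makes $\omega(x,y,z)$ the sum of its two largest arguments, so the right inequality in (7.1) is an equality. In both cases, Theorem 4.4 supplies the matching lower bound for the full Multi-TTM. ∎

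## 8. Conclusions

For cubical tensors and small ranks, the full Multi-TTM has load $\Theta(rn/P^{1/d})$ when the tensor is stored without redundancy. It has load $\Theta(n/P^{1/d})$ with a fraction $\varepsilon$ of extra storage, or with any larger amount. For the HOOI kernel with $n\ge P^2$, unlimited storage and $\rho<1/(d-1)$, the communication exponent is determined by that of rectangular matrix multiplication.

Three questions remain open. First, we have not determined the exponent of the full Multi-TTM beyond the cases in Corollary 7.2. In particular, we do not know whether the bound of [2] survives preprocessing when $r$ is much larger than $P$. Second, within the range of Theorem 5.1, the redundancy needed for load $O(b)$ lies between order $r^{d/(d-1)}/P$ and order $\log r/\log\min\{P,b\}$ as $r$ grows, and this gap is wide. Third, practical use would require much shorter schemes and an analysis of their numerical stability.

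## Appendix A. Proof of Lemma 3.4

We begin with Schönhage's identity [24]. Let $\mathbb R^7=\mathbb R^3\oplus(\mathbb R^2\otimes\mathbb R^2)$. Call the standard basis vectors $e_1,e_2,e_3$ of the first summand *outer*, and the four standard basis vectors of the second *inner*. In $\mathbb R^2$, put
$$f_1=g_1=(1,0),\qquad f_2=g_2=(0,1),\qquad f_3=(-1,-1),\qquad g_3=(0,0).$$
For the ten symbols in $\Omega=[3]^2\cup\{0\}$, define
$$\varphi_{(i,i')}=e_i+f_i\otimes g_{i'},\qquad\psi_{(i,i')}=e_{i'}+g_i\otimes f_{i'},\qquad\psi_0=-\varphi_0=e_1+e_2+e_3.$$
Then
$$\sum_{o\in\Omega}\varphi_o\otimes\psi_o=\sum_{c\text{ inner}}c\otimes c.\tag{A.1}$$
Indeed, the symbol $0$ cancels the outer-outer terms. The mixed terms vanish because $f_1+f_2+f_3=0$. Only $i,i'\le2$ contribute to the inner-inner terms.

For each $S\subseteq[N]$ of size $h$, take a square matrix $x_S$ with rows and columns indexed by $[3]^{[N]\setminus S}$. Take matrices $a_S$ and $z_S$ with the same row set and with columns indexed by the $4^h$ inner words on $S$.

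Assemble all the $a_S$ into one vector $a\in(\mathbb R^7)^{\otimes N}$. Its coordinate at the word with inner letters $c$ on $S$ and outer letters $i$ elsewhere is $a_S(i,c)$. Its coordinates at words without exactly $h$ inner letters are zero. Assemble $z$ in the same way. For $\mu\in\Omega^N$, define
$$\varphi_\mu(a)=\Big\langle\bigotimes_l\varphi_{\mu_l},a\Big\rangle,\qquad\psi_\mu(z)=\Big\langle\bigotimes_l\psi_{\mu_l},z\Big\rangle,\qquad\ell_\mu(x)=\sum_{\substack{|S|=h\\S\supseteq\{l:\,\mu_l=0\}}}x_S\big(\mu|_{[N]\setminus S}\big).$$
In the last sum, a word over $[3]^2$ specifies a row and a column.

Consider the coefficient of $x_S(i,i')$ in $\sum_\mu\ell_\mu(x)\varphi_\mu(a)\psi_\mu(z)$. It is a sum over the words $\mu$ that equal $(i,i')$ outside $S$ and are arbitrary on $S$. By (A.1), this sum forces equal inner letters in $a$ and $z$ at all $h$ positions of $S$. Since $a$ and $z$ are supported on words with exactly $h$ inner letters, only the outer letters $i$ and $i'$ survive elsewhere. Therefore
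$$\sum_\mu\ell_\mu(x)\varphi_\mu(a)\psi_\mu(z)=\sum_S\sum_{i,i',c}x_S(i,i')\,a_S(i,c)\,z_S(i',c).\tag{A.2}$$

The form $\ell_\mu$ vanishes if $\mu$ has more than $h$ zeros. Say that $\mu$ has *order* $j$ if it has $h-j$ zeros. The number of words of order $j$ is $N_j=\binom N{h-j}9^{N-h+j}$. In particular, $N_0$ is the total number of entries of the $x_S$, and
$$\frac{N_{j+1}}{N_j}=\frac{9(h-j)}{N-h+j+1}\le\lambda.$$

For words of order at most $q$, expand $\ell_\mu$ and collect the terms of (A.2) by the entries of the $x_S$. Each entry occurs in $\binom hj9^j$ forms of order $j$, so it multiplies a sum of $\kappa$ products. Keep the words of order greater than $q$ as they are. There are at most $2\lambda^{q+1}N_0$ of them. This computes $\binom Nh$ independent products with at most $(1+2\lambda^{q+1})N_0$ forms in $x$, including all the entries, and with multiplicity $\kappa$.

Finally, cut a $T\times T$ matrix into $\binom Nh^2$ blocks of side $3^{N-h}$, and apply the construction to $\binom Nh$ batches of $\binom Nh$ blocks. Since $\binom NhN_0=T^2$, the length is as claimed. If $r<4^h$, set the unused columns to zero. ∎

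## References

1. H. Abelson, *Lower bounds on information transfer in distributed computations*, J. ACM 27 (1980).
2. H. Al Daas, G. Ballard, L. Grigori, S. Kumar, and K. Rouse, *Communication lower bounds and optimal algorithms for multiple tensor-times-matrix computation*, arXiv:2207.10437.
3. H. Al Daas, G. Ballard, L. Grigori, S. Kumar, and K. Rouse, *Tight memory-independent parallel matrix multiplication communication lower bounds*, arXiv:2205.13407.
4. H. Al Daas, G. Ballard, L. Grigori, M. T. Hussain, S. Kumar, M. M. Rahman, and K. Rouse, *Communication lower bounds and algorithms for sketching with random dense matrices*, arXiv:2603.20966.
5. J. Alman and V. Vassilevska Williams, *Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs*, arXiv:2610.06783.
6. G. Ballard, J. Demmel, O. Holtz, B. Lipshitz, and O. Schwartz, *Graph expansion analysis for communication costs of fast rectangular matrix multiplication*, arXiv:1209.2184.
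7. G. Ballard, A. Klinvex, and T. G. Kolda, *TuckerMPI: A parallel C++/MPI software package for large-scale data compression via the Tucker tensor decomposition*, ACM Trans. Math. Software 46 (2020).
8. G. Ballard, N. Knight, and K. Rouse, *Communication lower bounds for matricized tensor times Khatri-Rao product*, IPDPS, 2018.
9. M. Blanc, P. Dwivedi, M. R. D. Hansen, N. Limaye, and M. Mahajan, *Tight lower bounds for algebraic communication and applications*, arXiv:2609.17082.
10. J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
11. R. W. Brockett and D. Dobkin, *On the number of multiplications required for matrix multiplication*, SIAM J. Comput. 5 (1976).
12. P. Bürgisser, M. Clausen, and M. A. Shokrollahi, *Algebraic Complexity Theory*, Springer, 1997.
13. K. Censor-Hillel, P. Kaski, J. H. Korhonen, C. Lenzen, A. Paz, and J. Suomela, *Algebraic methods in the congested clique*, PODC, 2015.
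14. D. Coppersmith, *Rapid multiplication of rectangular matrices*, SIAM J. Comput. 11 (1982).
15. L. De Lathauwer, B. De Moor, and J. Vandewalle, *On the best rank-1 and rank-$(R_1,R_2,\dots,R_N)$ approximation of higher-order tensors*, SIAM J. Matrix Anal. Appl. 21 (2000).
16. D. Irony, S. Toledo, and A. Tiskin, *Communication lower bounds for distributed-memory matrix multiplication*, J. Parallel Distrib. Comput. 64 (2004).
17. C. Ju, Y. Zhang, and E. Solomonik, *Communication lower bounds for nested bilinear algorithms via rank expansion of Kronecker products*, arXiv:2107.09834.
18. S. R. Karingula and S. Lovett, *A simplified proof of polynomial improvements for 3SUM and APSP*, arXiv:2610.15663.
19. T. G. Kolda and B. W. Bader, *Tensor decompositions and applications*, SIAM Rev. 51 (2009).
20. G. Lotti and F. Romani, *On the asymptotic complexity of rectangular matrix multiplication*, Theoret. Comput. Sci. 23 (1983).
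21. R. Minster, Z. Li, and G. Ballard, *Parallel randomized Tucker decomposition algorithms*, arXiv:2211.13028.
22. OpenAI, *Complex matrix multiplication below 2.258 and rectangular bounds*, preprint, github.com/openai/math, 2026.
23. K. F. Roth, *Rational approximations to algebraic numbers*, Mathematika 2 (1955).
24. A. Schönhage, *Partial and total matrix multiplication*, SIAM J. Comput. 10 (1981).
25. E. Solomonik and J. Demmel, *Communication-optimal parallel 2.5D matrix multiplication and LU factorization algorithms*, Euro-Par, 2011.
26. E. Solomonik, J. Demmel, and T. Hoefler, *Communication lower bounds of bilinear algorithms for symmetric tensor contractions*, arXiv:1707.04618.
27. V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou, *New bounds for matrix multiplication: from alpha to omega*, SODA, 2024.
28. Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, *Straggler mitigation in distributed matrix multiplication: Fundamental limits and optimal coding*, IEEE Trans. Inform. Theory 66 (2020).
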